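\documentclass[12pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\KT}{\mathrm{K2P}}
\newcommand{\KK}{\mathrm{K3P}}
\newcommand{\SSM}{\mathrm{SSM}}
\newcommand{\GMM}{\mathrm{GMM}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\nG}{\mathtt{G}}
\newcommand{\nT}{\mathtt{T}}

\title[Large and Small Mixtures]{Large Phylogenetic Mixtures Can Be Small
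Mixtures of Another Model Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jukes-Cantor, Kimura 2-parameter, Kimura 3-parameter, strand symmetric and
general Markov models are nested, so a mixture under one of them is a mixture
under every larger one. We ask whether it needs the same number of classes.
For each of the ten pairs of models we construct a distribution on $n$ leaves
that is a mixture of at most five classes of the larger model, and is also a
mixture under the smaller model, but only with exponentially many classes,
whatever trees are used. For five pairs we determine the largest possible ratio
up to a constant factor. These examples use transition matrices with zero
entries. For every pair except Jukes-Cantor and Kimura 2-parameter, an
exponential gap persists with positive substitution rates and at most $70$
classes of the larger model. We also show that the best Kimura 3-parameter or
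strand symmetric mixture fit to a fixed time-reversible process outside the
model needs exponentially many classes, even approximately, when branch lengths
are bounded above and away from zero.
\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic mixture model divides the sites of a DNA alignment into hidden
classes, each of which evolves on its own tree with its own transition matrices.
Before fitting such a model one chooses a structure for the matrices. Five
common choices are the Jukes-Cantor model, the Kimura 2- and 3-parameter models,
the strand symmetric model and the general Markov model. They form a chain
\begin{equation}\label{eq:chain}
\JC \subset \KT \subset \KK \subset \SSM \subset \GMM .
\end{equation}
The fitted classes are then interpreted biologically, for instance as genes with
different histories or as sites under different constraints.

This interpretation is supported by identifiability theorems. Rhodes and
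Sullivant \cite{RS} proved that general Markov mixtures with exponentially many
classes are generically identifiable when the trees share enough structure, and
Kagy and Sullivant \cite{KS} extended this to the other four models. Each of
these theorems compares mixtures that have the same model structure. However, a
distribution from one model in \eqref{eq:chain} belongs to all the later ones.
This paper concerns the following question.

\begin{quote}
\emph{Is the number of classes a property of the distribution, or does it depend
on the model structure used to count them? If it does, by how much?}
\end{quote}

We show that the dependence is exponential at every step of the chain. For
example, a mixture of two strand symmetric classes on $n$ leaves can equal a
$\KK$ mixture that needs $2^{n-3}$ classes, and this order of growth is best
possible. The trees can change as well. A bounded $\KK$ mixture on a single tree
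can equal a Jukes-Cantor mixture that needs exponentially many different
topologies.

Earlier results on mimicking \cite{ARS, MS, SV} ask when a mixture on some trees
resembles a process on another tree. The closest work comparing model structures
treats two extreme cases. For one class, Casanellas and Fern\'andez-S\'anchez
\cite{CF} show that the variety of an equivariant model is a component of a
linear section of the general Markov variety. With no limit on classes or trees,
Casanellas, Fern\'andez-S\'anchez and Kedzierska \cite{CFK} show that mixtures
span the space of all tensors with the symmetry of the model, a fact used for
model selection in \cite{SPIn}. We know of no previous comparison of the numbers
of classes. The question is a phylogenetic analogue of Comon's question on rank
and symmetric rank \cite{CGLM}. Outside phylogenetics, exponential gaps between
other hidden variable models appear in \cite{MM}, and misspecification is known
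to inflate the estimated number of mixture components \cite{CCB}.

Our proofs adapt several existing ideas: covering the support of a distribution
\cite{Mon}, squaring a signed mixture \cite{Loc}, taking the rank of a random
flattening \cite{Raz}, and concentration of local statistics on large trees
\cite{MR}. The main difficulty is that each class of a competing mixture may use
any tree, so there is no common split to work with.

The paper is organized as follows. Section \ref{sec:main} states the results,
and Section \ref{sec:upper} proves the upper bounds. Sections \ref{sec:support}
and \ref{sec:jck2p} give explicit examples for all pairs of models. Sections
\ref{sec:fourier} and \ref{sec:flat} use Fourier coordinates to obtain examples
with positive rates. Section \ref{sec:gtr} treats time-reversible models.

\section{Key Definitions and Statement of Main Results}\label{sec:main}

We identify the states $\nA,\nC,\nG,\nT$ with the elements
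$(0,0),(0,1),(1,0),(1,1)$ of $\Sigma=\zz_2\times\zz_2$. A difference of $(1,0)$
between two states is a \emph{transition}, and a difference of $(0,1)$ or
$(1,1)$ is a \emph{transversion}. Each model $\mu$ in \eqref{eq:chain} has a
symmetry group $\GG_\mu$ of permutations of $\Sigma$. In order, these are the
full symmetric group, the stabilizer of the partition $\nA\nG|\nC\nT$, the group
of translations, the group generated by translation by $(1,1)$, and the trivial
group. They act on $\Sigma^n$ diagonally.

Unless stated otherwise, a tree is rooted, has leaf set $[n]$, and has two
children at each interior vertex. Its \emph{topology} is the unrooted tree.

\begin{definition}
A \emph{$\mu$-matrix} is a stochastic matrix $M$ with $M(gs,gt)=M(s,t)$ for all
$g\in\GG_\mu$. A \emph{$\mu$-class} on a tree $T$ is the leaf distribution of a
Markov process on $T$ with a $\GG_\mu$-invariant root distribution and a
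$\mu$-matrix on each edge. It has \emph{positive rates} if the root distribution
is positive and each matrix is the exponential of a rate matrix that has the
same symmetry and positive off-diagonal entries.
\end{definition}

\begin{definition}
A \emph{$\mu$-mixture} is a convex combination of $\mu$-classes on arbitrary
trees. The \emph{class number} $r_\mu(P)$ is the least number of classes in a
$\mu$-mixture equal to $P$, or $\infty$ if there is none. For models
$\mu\subsetneq\nu$, let $\Gamma_{\mu,\nu}(n)$ be the maximum of
$r_\mu(P)/r_\nu(P)$ over all $\mu$-mixtures $P$ on $n$ leaves.
\end{definition}

Clearly $r_\nu(P)\le r_\mu(P)$. Our first result shows how far apart the two can
be.

\begin{theorem}\label{thm:main}
Let $n\ge5$ and $m=n-4$. For each row of the following table there is a
$\mu$-mixture $P$ on $n$ leaves with the indicated class numbers.
\[
\renewcommand{\arraystretch}{1.35}
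\begin{array}{cc|cl}
\mu & \nu & r_\nu(P) & r_\mu(P)\\ \hline
\JC & \KT & \le 5 & \ge 2^{-m/2}\binom{m}{\lfloor m/2\rfloor}\\
\KT & \KK & \le 2 & =2^{n-2}\\
\KK & \SSM & \le 2 & \ge 2^{n-3}\\
\SSM & \GMM & \le 2 & \ge 2^{\lfloor (n-1)/2\rfloor}\\
\JC & \KK & \le 64 & =4^{n-4}
\end{array}
\]
\end{theorem}

\begin{corollary}\label{cor:ratio}
For all ten pairs $\mu\subsetneq\nu$ we have $\Gamma_{\mu,\nu}(n)=2^{\Theta(n)}$.
Moreover, for $n\ge5$,
\begin{align*}
4^{n-7}&\le\Gamma_{\JC,\nu}(n)\le4^n &&\text{for }\nu=\KK,\ \SSM,\ \GMM,\\
2^{n-4}&\le\Gamma_{\KK,\nu}(n)\le2^n &&\text{for }\nu=\SSM,\ \GMM.
\end{align*}
\end{corollary}

The examples in Theorem \ref{thm:main} use matrices with zero entries. The next
two theorems give an exponential gap with positive rates on both sides for every
pair except $(\JC,\KT)$. We do not know whether this is possible for that pair.
Put $\lambda_\JC=(3+\sqrt5)/2$ and $\lambda_\KT=2+\sqrt2$, so that
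$4/\lambda_\JC>1.52$ and $4/\lambda_\KT>1.17$.

\begin{theorem}\label{thm:trees}
Let $\mu$ be $\JC$ or $\KT$, and let $T$ be a tree with $n\ge4$ leaves. There is
a distribution $P$ such that
\begin{enumerate}
\item $P$ is a mixture of at most $70$ $\KK$-classes on $T$ with positive rates,
\item $P$ is a mixture of $\mu$-classes with positive rates, and
\item every $\mu$-mixture equal to $P$ uses at least
$\frac1{24}(4/\lambda_\mu)^n$ different topologies.
\end{enumerate}
\end{theorem}

\begin{definition}
The \emph{$\mu$-symmetrization} of a distribution $Q$ on $\Sigma^n$ is
\[
\overline Q=\frac1{\#\GG_\mu}\sum_{g\in\GG_\mu}gQ .
\]
\end{definition}

\begin{theorem}\label{thm:generic}
Let $(\mu,\nu)$ be $(\KK,\SSM)$ or $(\SSM,\GMM)$. There is a constant $c>0$ such
that the following hold for all large $n$ and every tree $T$ with $n$ leaves.
\begin{enumerate}
\item If $Q$ is a generic $\nu$-class on $T$, then its $\mu$-symmetrization is a
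mixture of two $\nu$-classes on $T$ and satisfies
$e^{cn}\le r_\mu(\overline Q)\le2^n$.
\item Let $\theta$ be a vector of $\mu$-parameters on $T$ with positive entries,
and let $\varepsilon>0$. If the parameters of $Q$ are close enough to $\theta$,
then those of both $\nu$-classes are within $\varepsilon$ of $\theta$, and
$\overline Q$ is a mixture of $\mu$-classes on $T$ with parameters within
$\varepsilon$ of $\theta$.
\end{enumerate}
\end{theorem}

If $\theta$ is Jukes-Cantor with positive rates and $\varepsilon$ is small, then
all classes in (2) have positive rates, by continuity of the matrix logarithm.

Our last result needs no genericity, and shows that the extra classes cannot be
avoided by accepting an approximate fit.

\begin{theorem}\label{thm:gtr}
Let $\Lambda$ be an irreducible reversible rate matrix that does not commute
with all of $\GG_\mu$, and let $0<t_0\le t_1$. There is a constant $c>0$ such
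that the following holds for all large $n$. Let $Q$ be the leaf distribution of
the stationary process with rate matrix $\Lambda$ on a tree with $n$ leaves and
all branch lengths in $[t_0,t_1]$. Then every $\mu$-mixture $P$ with at most
$e^{cn}$ classes has total variation distance
\[
d_{TV}(P,\overline Q)\ge1-e^{-cn}.
\]
If $\mu$ is $\KK$ or $\SSM$, then $\overline Q$ is exactly a mixture of at most
$2^n$ $\mu$-classes on any prescribed tree. These classes need not have positive
rates.
\end{theorem}

The distribution $\overline Q$ is the target of maximum likelihood when
$\mu$-mixtures are fitted to data from $Q$. Indeed, for a $\GG_\mu$-invariant
$P$ the Kullback-Leibler divergence satisfies
\[
D(Q\|P)=D(Q\|\overline Q)+D(\overline Q\|P),
\qquad D(Q\|\overline Q)\le\log\#\GG_\mu .
\]
By the inequality $d_{TV}\le1-\frac12e^{-D}$ of \cite{BH}, a mixture with at
most $e^{cn}$ classes loses at least $cn-\log2$ in expected log-likelihood per
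site. For $\KK$ and $\SSM$, the loss falls to at most $\log4$ with $2^n$
classes, even on a wrong tree.

\begin{exmp}
Tamura's model \cite{Tam} with GC content $\gamma\ne1/2$ is reversible and
strand symmetric. Its $\KK$-symmetrization is the equal mixture of two classes
with GC contents $\gamma$ and $1-\gamma$ and the same branch lengths. On large
trees with branch lengths in $[t_0,t_1]$, these two classes are exactly a $\KK$
mixture, and every $\KK$ mixture close to them has exponentially many classes.
\end{exmp}

These results are consistent with generic identifiability. A generically
identifiable $r$-class $\mu$-mixture model has dimension at least $r(2n-2)-1$,
while the $s$-class general Markov mixtures have dimension at most
$s(24n-32)-1$. So a generic point of the former has $r_\GMM\ge r/12$. An
exponential gap is therefore exceptional within an identifiable model, although
Theorem \ref{thm:generic} shows that it arises from a generic class of the
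larger one.

\section{Cutting Trees and Upper Bounds}\label{sec:upper}

We begin with some ways to build classes. The identity is a $\mu$-matrix, and
products of $\mu$-matrices are $\mu$-matrices. Hence a process with
$\mu$-matrices and an invariant root distribution on a possibly nonbinary tree,
recorded at any $n$ vertices with repetitions allowed, is a $\mu$-class. In
particular, a class on the star tree is a class on every tree. For $\JC$, $\KT$
and $\KK$, the product of two classes on disjoint leaf sets is a class, obtained
by joining the trees with a matrix whose entries are all $1/4$.

\begin{lemma}\label{lem:cut}
Let some leaves of a tree be marked, and let $L\ge2$. The vertices can be
partitioned into connected \emph{pieces}, each with at most $2L-2$ marked
leaves, so that every piece except possibly the one containing the root has at
least $L$ marked leaves. If $L=2$, the top vertex of a piece with two marked
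leaves separates them.
\end{lemma}

\begin{proof}
Choose a lowest vertex with at least $L$ marked leaves below it. Each of its
children accounts for at most $L-1$ of them. Remove this vertex and its
descendants as one piece, and repeat in the remaining tree. Whatever is left at
the end is the last piece.
\end{proof}

Let $\LL^\mu_n$ be the space of $\GG_\mu$-invariant real functions on
$\Sigma^n$.

\begin{lemma}\label{lem:upper}
Let $\mu$ be $\KK$ or $\SSM$.
\begin{enumerate}
\item The $\mu$-symmetrization of a product distribution is a $\mu$-class on the
star tree. In particular, the $\mu$-classes on any one tree span $\LL^\mu_n$.
\item The $\mu$-symmetrization of a $\GMM$-class is a mixture of at most $2^n$
$\mu$-classes on the star tree.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The group $\GG_\mu$ acts freely on $\Sigma$. Given
$p_1\otimes\dots\otimes p_n$, let the root be uniform on the orbit of $\nA$. At
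leaf $a$, take the matrix whose row $g\nA$ is $gp_a$ for each $g\in\GG_\mu$, and
whose other rows are uniform. This gives the symmetrization. Symmetrized point
masses span $\LL_n^\mu$ (compare \cite{CFK}).

(2) Apply Lemma \ref{lem:cut} with $L=2$ and all leaves marked. At most $n/2$
pieces have two leaves. Given the states at their top vertices, all leaves are
independent. So the class is a mixture of at most $4^{n/2}$ product
distributions, and (1) applies.
\end{proof}

\section{Lower Bounds from Supports}\label{sec:support}

If a class has positive weight in a mixture $P$, its support lies in the support
of $P$. In this section we use this observation to prove four rows of Theorem
\ref{thm:main}.

For a $\JC$-class, a \emph{cluster} is a connected component of the forest whose
edges are those carrying the identity matrix. All vertices of a cluster have the
same state. Every other edge has a matrix with positive off-diagonal entries.

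\begin{prop}\label{prop:jck3p}
Let $X_1,\dots,X_4$ be independent and uniform, and let each other leaf
independently copy one of these four, chosen uniformly. The resulting
distribution $P$ has $r_\KK(P)\le64$ and $r_\JC(P)=4^{n-4}$.
\end{prop}

\begin{proof}
Conditioning on $X_1,\dots,X_4$ writes $P$ as a mixture of $256$ product
distributions. They form $64$ orbits under translation, and the average over an
orbit is a $\KK$-class by Lemma \ref{lem:upper}. Conditioning instead on the
copying choices writes $P$ as a mixture of $4^{n-4}$ $\JC$-classes.

Let $R$ be a $\JC$-class supported in the support of $P$. Suppose that the
cluster of some leaf contains none of the leaves $1,\dots,4$. The clusters form
a tree. Color it properly with $\nA$ and $\nC$, and then recolor that one
cluster with $\nG$. This assignment has positive probability under $R$, but its
leaf pattern is impossible under $P$. Hence, under $R$, each leaf always equals
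a fixed one of the first four. So the support of $R$ contains at most one of the
$4^{n-4}$ patterns beginning with $\nA\nC\nG\nT$, while the support of $P$
contains them all.
\end{proof}

For the next two examples, let $A_e$ be the set of leaves that the edge $e$
separates from leaf $1$. A sample from a $\KK$-class can be written as
\begin{equation}\label{eq:incr}
X=X_1\one_{[n]}+\sum_e\xi_e\one_{A_e},
\end{equation}
where $\xi_e\in\Sigma$ is the change along $e$, and $X_1$ and the $\xi_e$ are
independent. In a $\KT$-class, $\xi_e$ takes the two transversions with equal
probability.

\begin{prop}\label{prop:k2pk3p}
Let $(X_1,X_2)$ be uniform among the pairs that differ by a transversion, and
let each other leaf independently copy one of these two, chosen uniformly. The
resulting distribution $P$ has $r_\KK(P)\le2$ and $r_\KT(P)=2^{n-2}$.
\end{prop}

\begin{proof}
Conditioning on $X_2-X_1$ gives two $\KK$-classes. Conditioning on the copying
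choices gives $2^{n-2}$ $\KT$-classes.

Let $R$ be a $\KT$-class supported in the support of $P$. If $\xi_e$ can be a
transversion, it can be either one, so two patterns in the support of $R$ differ
by $(1,0)\one_{A_e}$. If $2\notin A_e$, both patterns use only the same two
states $x_1,x_2$. This is impossible, since those states do not differ by a
transition. So transversions occur only on the path from $1$ to $2$. Their
number on this path is always odd, and the $\xi_e$ are independent, so each edge
carries a transversion either always or never. The set of leaves that agree with
leaf $1$ is therefore constant under $R$. Under $P$ it takes $2^{n-2}$ values.
\end{proof}

\begin{prop}\label{prop:k3pssm}
Let $B_0,\dots,B_n$ be independent fair bits, and let $Q$ be the distribution of
$X_i=(B_{i-1},B_i)$, $i\in[n]$. Its $\KK$-symmetrization $P$ has
$r_\SSM(P)\le2$ and $2^{n-3}\le r_\KK(P)<\infty$.
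\end{prop}

\begin{proof}
The $X_i$ form a Markov chain whose matrix commutes with translation by $(1,1)$.
So $Q$ is an $\SSM$-class, and $P$ is the average of $Q$ and one translate of
$Q$. By Lemma \ref{lem:upper}, $P$ is a $\KK$-mixture. It is uniform on the
subgroup
\[
W=\{((a_i,b_i))_{i\in[n]} : a_{i+1}+b_i\text{ is the same for all }i<n\}
\]
of $\Sigma^n$, which has order $2^{n+2}$.

By \eqref{eq:incr}, a $\KK$-class supported in $W$ is supported in one coset of
the subgroup $W_0$ generated by the elements of $W$ of the form $h\one_A$. For
$h=(1,0)$, membership in $W$ means that $\one_A$ is constant on $\{2,\dots,n\}$.
For $h=(0,1)$ it means that $\one_A$ is constant on $[n-1]$, and for $h=(1,1)$
that $\one_A$ is constant or alternating. So $W_0$ is generated by the four
constant patterns and three more elements, and has order at most $32$. Covering
$W$ takes at least $2^{n+2}/32$ classes.
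\end{proof}

\begin{prop}\label{prop:ssmgmm}
Let $k=\lfloor(n-1)/2\rfloor$ and $\phi(a,b)=(a,a+b)$. Under $Q$, let the
$X_{2j-1}$, $j\in[k]$, be independent and uniform, let $X_{2j}=\phi(X_{2j-1})$,
and let the remaining leaves equal $\nA$. The $\SSM$-symmetrization $P$ of $Q$
has $r_\GMM(P)\le2$ and $2^k\le r_\SSM(P)<\infty$.
\end{prop}

\begin{proof}
Joining the pairs by matrices of rank one shows that $Q$ is a $\GMM$-class. So
$r_\GMM(P)\le2$, and $P$ is an $\SSM$-mixture by Lemma \ref{lem:upper}. Call the
patterns in the support of $Q$ \emph{positive}, and their translates by $(1,1)$
\emph{negative}. A negative pattern has $x_n=\nT$ and
$x_{2j}=\phi(x_{2j-1})+(0,1)$. Thus the sign can be read from leaf $n$, and also
from any one pair.

Consider an $\SSM$-class supported in the support of $P$, and let $v$ be the
median vertex of the leaves $2j-1$, $2j$ and $n$. These leaves are independent
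given $X_v$, so $X_v$ determines the sign. Translation by $(1,1)$ preserves the
process and reverses the sign, so at most two states of $v$ give a positive
sign. Given such a state, $X_{2j-1}$ and $X_{2j}$ are independent and related by
the bijection $\phi$, so they are constant. Each pair therefore takes at most
two values in the positive patterns of this class. The class covers at most
$2^k$ of the $4^k$ positive patterns.
\end{proof}

\section{The Jukes-Cantor and Kimura 2-Parameter Models}\label{sec:jck2p}

The remaining pair needs a different construction, because $\GG_\KT$ is not
normal in $\GG_\JC$. Permuting the states of a $\KT$-class need not give another
$\KT$-class. We use instead an inequality that holds for $\JC$-classes and fails
for $\KT$-classes.

Call the leaves $o,b,c,d,1,\dots,m$. For $i\in[m]$, let $Z_i=0$ if $X_i=X_o$ and
$Z_i=1$ otherwise. Define
\[
w=\begin{cases}
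0&\text{if }X_o\in\{X_b,X_c,X_d\},\\
-1&\text{if }X_o,X_b,X_c,X_d\text{ are distinct},\\
1&\text{otherwise.}
\end{cases}
\]
For a distribution $R$ and $z\in\{0,1\}^m$, put
$\ell_R(z)=\ee_R[w\,\one_{Z=z}]$. This is linear in $R$. Write $|z|$ for the
number of ones in $z$.

\begin{lemma}\label{lem:ineq}
Let $R$ be a $\JC$-class on any tree. Then $\ell_R\ge0$. If $\ell_R(z)=0$
whenever $|z|=k$, then $\ell_R(z)>0$ for at most $2^{m/2}$ vectors with
$|z|=k-1$.
\end{lemma}

\begin{proof}
By symmetry we may condition on $X_o=\nA$. Let $Y$ be the set of all vertices in
state $\nA$. It determines $Z$. Given $Y$, the components of its complement
carry independent symmetric Markov processes on the other three states. An edge
whose matrix has diagonal entry $\alpha$ and off-diagonal entry $\beta$ has
nontrivial eigenvalue
\[
\rho_e=\frac{\alpha-\beta}{\alpha+2\beta}\in[-\tfrac12,1]
\]
in this process, and $\rho_e=1$ only for the identity matrix.

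If $Y$ contains $b$, $c$ or $d$, then $w=0$. Suppose it contains none of them,
and let $S$ be the subtree that they span. Let $\rho_b$ be the product of the
$\rho_e$ along the path from their median to $b$, or $0$ if this path meets $Y$.
Define $\rho_c$ and $\rho_d$ likewise. Given $Y$, the states $X_b,X_c,X_d$ are
distinct with probability
\[
p=\tfrac29\,(1-\rho_b\rho_c-\rho_b\rho_d-\rho_c\rho_d+2\rho_b\rho_c\rho_d).
\]
This expression is affine in each variable. It equals $1/2$ at the three
permutations of $(1,-\frac12,-\frac12)$, and vanishes at the other corners of
the cube $[-\frac12,1]^3$. So $p\le1/2$, with equality only at those three
corners. Hence $\ee[w\mid Y]=1-2p\ge0$, which proves $\ell_R\ge0$. In the case
of equality, one leg of $S$ has only identity matrices and each other leg has
exactly one nonidentity matrix. Then every cluster meeting $S$ contains $b$, $c$
or $d$.

Now let $|z|=k-1$ and $\ell_R(z)>0$. Choose a value of $Y$ that has positive
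probability, gives $Z=z$, and has $\ee[w\mid Y]>0$. Suppose that some $i\in[m]$
with $z_i=0$ is the only leaf in its cluster $K$. The value $Y'=Y\setminus K$
also has positive probability, because a nonidentity edge can always have one or
both ends outside $Y'$. If $K$ misses $S$, the conditional expectation of $w$ is
unchanged. If $K$ meets $S$, the case of equality cannot occur, so that
expectation is again positive. Thus $\ell_R$ is positive at a vector with $k$
ones, a contradiction.

It follows that $z_i=1$ for every leaf that is alone in its cluster. Also $z$ is
$0$ on the cluster of $o$ and $1$ on the clusters of $b,c,d$. The remaining
leaves lie in at most $m/2$ clusters, and $z$ is constant on each.
\end{proof}

\begin{prop}\label{prop:jck2p}
For $m\ge1$ there is a $\JC$-mixture $P$ on $m+4$ leaves with $r_\KT(P)\le5$ and
$r_\JC(P)\ge2^{-m/2}\binom m{\lfloor m/2\rfloor}$.
\end{prop}

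\begin{proof}
On the leaves $b,c,d$, let $\gamma_1$ be uniform on the patterns with
$x_c=x_d\ne x_b$, and let $\gamma_2$ be uniform on the patterns with three
distinct states. Then $\gamma_1$ is a $\JC$-class. So is
$\gamma_0=\frac13\gamma_1+\frac23\gamma_2$, in which $c$ and $d$ independently
choose a state other than $X_b$. Among three distinct states, exactly one pair
differs by a transition. Conditioning on this pair writes $\gamma_2$ as a
mixture of three $\KT$-classes.

On the other leaves, let $U_z$ be uniform on the patterns with $Z=z$. This is a
$\JC$-class on a star centered at $o$. For $t>0$, the sum
$R_t=\sum_zt^{|z|}U_z$ is a positive multiple of a single $\JC$-class on the
same star. Put $k=\lfloor m/2\rfloor+1$, and let $P$ be the normalization of
\begin{multline*}
\gamma_1\otimes R_4+4^k\gamma_1\otimes R_1+2^{k+2}\gamma_2\otimes R_2\\
=3\cdot2^{k+1}\gamma_0\otimes R_2+\sum_z(2^{|z|}-2^k)^2\,\gamma_1\otimes U_z .
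\end{multline*}
The equality follows from $2\gamma_2=3\gamma_0-\gamma_1$. The left side uses
five $\KT$-classes, and the right side shows that $P$ is a $\JC$-mixture.

With $X_o$ independent and uniform, $w$ has mean $1/2$ under $\gamma_1$, mean
$-1/4$ under $\gamma_2$, and hence mean $0$ under $\gamma_0$. So $\ell_P(z)$ is
a positive multiple of $(2^{|z|}-2^k)^2$. By Lemma \ref{lem:ineq}, each class
$R$ of a $\JC$-mixture equal to $P$ has $\ell_R(z)=0$ for $|z|=k$, and accounts
for at most $2^{m/2}$ vectors with $|z|=k-1$. All $\binom m{k-1}$ of these
vectors have $\ell_P(z)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ratio}]
The five rows are Propositions \ref{prop:jck2p}, \ref{prop:k2pk3p},
\ref{prop:k3pssm}, \ref{prop:ssmgmm} and \ref{prop:jck3p}. Enlarging $\nu$
cannot increase $r_\nu$, so they give all the lower bounds in the corollary.
Carath\'eodory's theorem shows that a finite class number is at most $4^n$.
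Finally, a $\KK$-mixture $P$ equals its own $\KK$-symmetrization, so Lemma
\ref{lem:upper} gives $r_\KK(P)\le2^nr_\GMM(P)$.
\end{proof}

\section{The Discrete Fourier Transform and the Number of Trees}
\label{sec:fourier}

The Fourier coordinates of a distribution $P$ are
\[
\hat P(\chi_1,\dots,\chi_n)=\ee_P[\chi_1(X_1)\cdots\chi_n(X_n)],
\]
where the $\chi_a$ are characters of $\Sigma$. For a $\KK$-class, this is zero
unless $\prod_a\chi_a=1$. In that case it equals $\prod_e\theta_e(\chi_e)$,
where $\chi_e$ is the product of the characters at the leaves below $e$, and
$\theta_e(\chi)$ is the eigenvalue of the edge matrix at $\chi$ \cite{ES}. The
following consequence is standard; the exact dimension for $\JC$ is a Fibonacci
number \cite{SF}.

\begin{lemma}\label{lem:span}
For $\mu=\JC$ or $\KT$, the $\mu$-classes with a given topology span a space of
dimension at most $\lambda_\mu^n$.
\end{lemma}

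\begin{proof}
The position of the root does not matter for these models. Say that two
characters have the same \emph{type} if all $\mu$-matrices have equal
eigenvalues at them. A nonzero Fourier coordinate depends only on the types of
the $\chi_e$, so it suffices to count the possible labelings by types.

Give the trivial type weight $1$. For $\JC$, give the other type weight
$(1+\sqrt5)/2$. For $\KT$, give the other types, of sizes one and two, weights
$1$ and $\sqrt2$. In both cases the weights sum to $\lambda_\mu$. For any two
types, the weights of the types in which their product can lie add up to the
product of their weights. Induction on the tree now shows that the weight of the
type of $\prod_a\chi_a$, summed over all labelings, is $\lambda_\mu^n$. The
labelings we are counting each contribute $1$.
\end{proof}

In contrast, the $\mu$-classes on all trees together span $\LL_n^\mu$
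\cite{CFK}. The classes with positive rates are Zariski dense, so the convex
cone $\mathcal C_n$ that they generate has nonempty interior in $\LL_n^\mu$. We
find an interior point with few $\KK$-classes by adding noise to a copying
process like that of Proposition \ref{prop:jck3p}.

\begin{proof}[Proof of Theorem \ref{thm:trees}]
Fix a distribution $\gamma$ in the interior of $\mathcal C_4$, and a
$\JC$-matrix $N$ with positive rates. For each map $f:[n]\to[4]$, define a
linear map $\Phi_f:\LL_4^\mu\to\LL_n^\mu$ by
\[
(\Phi_f\gamma')(x)=\sum_{y\in\Sigma^4}\gamma'(y)\prod_{a=1}^nN(y_{f(a)},x_a).
\]
It attaches new leaves to a four-leaf tree, so it sends $\mathcal C_4$ into the
closure of $\mathcal C_n$. The images of the $\Phi_f$ together span $\LL_n^\mu$,
because $N$ is invertible and every orbit in $\Sigma^n$ is obtained by copying
coordinates from the orbit of $\nA\nC\nG\nT$.

Let $(u_1,\dots,u_4)=(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ for a
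small $\varepsilon>0$, and put $u_f=\prod_au_{f(a)}$. The linear map
$(\gamma_f)_f\mapsto\sum_fu_f\Phi_f\gamma_f$ is surjective, hence open. So
\[
P_0=\sum_fu_f\Phi_f\gamma
\]
is an interior point of the closure of $\mathcal C_n$. By convexity it is an
interior point of $\mathcal C_n$.

Given $y$, the leaves under $P_0$ are independent with distribution
$\sum_ju_jN(y_j,\cdot)$. Grouping the $y$ by the differences $y_j-y_1$ writes
$P_0$ as a mixture of $64$ $\KK$-classes on the star, with pendant matrices
\[
M(s,t)=\sum_ju_jN(s+y_j-y_1,t).
\]
For small $\varepsilon$ these are close to $N$ and have positive rates. The
group $\GG_\mu$ acts by affine maps on $\Sigma$, so it permutes the $64$ classes
and preserves their weights. Regard them as classes on $T$, and replace the
identity on every interior edge by one $\JC$-matrix with very small positive
rates. The new mixture $P_1$ is still invariant and still interior to
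$\mathcal C_n$.

Choose $\delta>0$ so small that $P=(1-\delta)P_1+\delta\overline Q$ lies in
$\mathcal C_n$ for every distribution $Q$. If $Q$ is a $\KK$-class on $T$ with
positive rates, then $\overline Q$ is an average of at most six such classes. So
(1) and (2) hold.

By Lemma \ref{lem:upper}, as $Q$ varies over these classes the distributions
$P$ affinely span the elements of $\LL_n^\mu$ of total mass one. There are only
finitely many sets of topologies. So for generic $Q$, the distribution $P$ lies
in the span of the $\mu$-classes on a set of topologies only if that span is all
of $\LL_n^\mu$. Since $\dim\LL_n^\mu\ge4^n/24$, Lemma \ref{lem:span} gives (3).
\end{proof}

\section{Random Flattenings}\label{sec:flat}

For $\KK$ and $\SSM$ a single tree already spans $\LL_n^\mu$, so linear
equations give no lower bound. In this section we use ranks of matrices of
Fourier coordinates instead. We make no attempt to optimize constants.

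Let $(\mu,\nu)$ be as in Theorem \ref{thm:generic}, and regard $\GG_\mu$ and
$\GG_\nu$ as subgroups of $\Sigma$. Let $H$ and $H'$ be the groups of characters
that are trivial on $\GG_\mu$ and on $\GG_\nu$, respectively. With $h=\#H$ we
have $\#H'=2h$. Symmetrization keeps the Fourier coordinates with
$\prod_a\chi_a\in H$ and sets the others to zero.

Apply Lemma \ref{lem:cut} to $T$ with $L=4$, and choose a quartet of leaves from
each piece that has at least four. This gives at least $(n-3)/6$ disjoint
quartets.

\begin{definition}
A \emph{test} on a quartet is one of the following $19$ choices.
\begin{enumerate}
\item The \emph{trivial test} has one row and one column.
\item The \emph{pair test} on an ordered pair $(a,b)$ of its leaves has rows
indexed by $\chi_a$ and columns indexed by $\chi_b$.
\item The \emph{split test} on an ordered split $ab|cd$ has rows indexed by
$\chi_a=\chi_b\in H'$ and columns indexed by $\chi_c=\chi_d\in H'$.
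\end{enumerate}
Let $\tau$ assign a test to every quartet, and give all leaves not used by a
test the trivial character. The resulting Fourier coordinates of $P$ form a
square matrix $F_\tau(P)$, whose rows and columns are indexed by tuples of row
and column indices of the tests. Let $N_\tau$ be its size.
\end{definition}

\begin{lemma}\label{lem:full}
For a generic $\nu$-class $Q$ on $T$, every matrix $F_\tau(\overline Q)$ is
invertible.
\end{lemma}

\begin{proof}
It suffices to find one $Q$ for each $\tau$. Give the pieces of $T$ independent
uniform states, using identity matrices inside each piece. Then, for every split
test $ab|cd$, replace the pendant matrices at $b$ and $d$ by the $\nu$-matrix
whose rows are all uniform on $\GG_\nu$. Characters in $H'$ take the value $1$
at $X_b$ and $X_d$, so $F_\tau(Q)$ is the identity matrix. Its diagonal entries
have $\prod_a\chi_a=1$, so $F_\tau(\overline Q)$ is the identity as well.
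\end{proof}

\begin{lemma}\label{lem:deficient}
There is a constant $c>0$ such that, for large $n$ and every $\mu$-class $R$ on
any tree $T'$, a uniformly random $\tau$ satisfies
\[
\ee_\tau\big[\rank F_\tau(R)/N_\tau\big]\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
For a vertex $v$ of $T'$, let $f_v(s)$ be the expectation of
$\prod\chi_a(X_a)$, taken over the leaves below $v$, given $X_v=s$. If $v$ has
children $v',v''$, then $f_v$ is the pointwise product of $M_{vv'}f_{v'}$ and
$M_{vv''}f_{v''}$. Expanding each $f_v$ in characters writes $\hat R$ as a sum,
over assignments of characters to edges, of products of factors attached to the
vertices. A $\mu$-matrix preserves the span of each coset of $H$. So in a
nonzero term, the character on an interior edge is congruent modulo $H$ to the
product of those on the two edges below it (compare \cite{CS}).

Mark the leaves of our quartets, and cut $T'$ by Lemma \ref{lem:cut} with
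$L=100$. The pieces form a tree, so at least half of them have at most two
boundary edges. Each piece shares a quartet with fewer than $6L$ others. We can
therefore select $\Omega(n)$ pieces, each with at least $L$ marked leaves and at
most two boundary edges, so that no quartet meets two selected pieces.

Fix a selected piece $\Pi$. Suppose that the tests on the quartets meeting $\Pi$
have all their row leaves in $\Pi$. Summing over the characters inside $\Pi$
gives a matrix $F_\Pi$. Its rows are the row indices of these tests. Its columns
are the column indices located in $\Pi$, together with the at most $16$ values
$\beta$ of the boundary characters. Call $\Pi$ \emph{good} if this is the case
and the rank of $F_\Pi$ is at most half its number of rows. We claim that some
choice of tests makes $\Pi$ good. In each case below, the quartets not mentioned
get the trivial test.

\textbf{Case 1:} Three quartets have leaves both inside and outside $\Pi$. Use
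pair tests with the row leaf inside and the column leaf outside. Then $F_\Pi$
has $64$ rows and at most $16$ columns.

\textbf{Case 2:} Some edge lies in the subtrees spanned by four quartets
contained in $\Pi$. Use pair tests with the row leaves on one side of this edge
and the column leaves on the other. There are $256$ rows. For each $\beta$ the
rank is at most $4$, so $F_\Pi$ has rank at most $64$.

\textbf{Case 3:} Neither case above holds. Then $\Pi$ contains more than $20$
whole quartets, and each edge lies in at most three of their spanning subtrees.
A subtree through an interior vertex uses at least two edges there, so each
vertex lies in at most four subtrees. Pick a subtree whose top vertex is
deepest. Every subtree that meets it contains that vertex. Discarding these and
repeating, we find five vertex-disjoint subtrees.

In each of the five, choose an edge that splits its quartet into two pairs.
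Deleting these edges leaves six components of $\Pi$. Color them black and white
so that each deleted edge joins different colors. Each pair lies in one
component. Use the split tests with the black pairs as rows, which gives
$(2h)^5$ rows. The two characters in a pair multiply to $1$, so the character on
each deleted edge lies in a coset of $H$ determined by $\beta$. For each $\beta$
the matrix is therefore a sum of at most $h^5$ matrices of rank at most one.
Hence $\rank F_\Pi\le16h^5=\frac12(2h)^5$, which proves the claim.

Each selected piece is thus good with probability at least $p=19^{-2L}$, and
these events are independent. As a function of the row indices belonging to a
good piece $\Pi$, with all other indices fixed, $F_\tau(R)$ lies in the column
space of $F_\Pi$. So the column space of $F_\tau(R)$ lies in the tensor product
of these spaces with the full space of the remaining row indices. If $j$ pieces
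are good, then $\rank F_\tau(R)\le2^{-j}N_\tau$. The expectation in the lemma is
at most $(1-p/2)^{\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For $g\in\GG_\mu\setminus\GG_\nu$ we have $\overline Q=\frac12(Q+gQ)$. The
distribution $gQ$ is the $\nu$-class obtained by applying $g$ to the states at
every vertex. If $\overline Q$ is a mixture of $r$ $\mu$-classes, then Lemmas
\ref{lem:full} and \ref{lem:deficient} and subadditivity of rank give
$1\le re^{-cn}$. Lemma \ref{lem:upper} gives the upper bound. This proves (1).

For (2), let $\psi$ be the parametrization of the $\mu$-classes on $T$. Let
$\mathcal O$ be a product of small balls centered at $\theta$, one for the root
distribution and one for each edge. Since $\psi$ is affine in each factor,
$\psi(\theta)$ is the average of $\psi$ over $\mathcal O$. So a linear function
that is nonnegative on $\psi(\mathcal O)$ and zero at $\psi(\theta)$ vanishes on
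$\psi(\mathcal O)$. It then vanishes on all $\mu$-classes on $T$, and hence on
$\LL_n^\mu$ by Lemma \ref{lem:upper}. Thus $\psi(\theta)$ is an interior point
in $\LL_n^\mu$ of the cone generated by $\psi(\mathcal O)$. As the parameters of
$Q$ tend to $\theta$, so do those of $gQ$, and $\overline Q$ tends to
$\psi(\theta)$ within $\LL_n^\mu$.
\end{proof}

\section{Time-Reversible Models}\label{sec:gtr}

To prove Theorem \ref{thm:gtr}, we distinguish $Q$ from each single $\mu$-class
by a statistical test with exponentially small errors. We use the
Azuma-Hoeffding inequality \cite{McD}: a martingale with $K$ increments, each of
absolute value at most $b$, deviates by $t$ in a given direction with
probability at most $\exp(-t^2/(2Kb^2))$. The same bound holds for a function of
$K$ independent variables, each of which can change it by at most $b$. All
constants in this section depend only on $\mu$, $\Lambda$, $t_0$ and $t_1$.

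Let $\mathcal Q$ be the set of distributions of the stationary
$\Lambda$-process on a three-leaf star with branch lengths in $[t_0,20t_1]$. Let
$\mathcal R$ be the set of distributions on $\Sigma^3$ of the following two
kinds:
\begin{enumerate}
\item[(a)] one variable is independent of the other two;
\item[(b)] the variables are the leaves of a rooted tree with $\mu$-matrices and
an \emph{arbitrary} root distribution.
\end{enumerate}

\begin{lemma}\label{lem:sep}
There is an $\eta>0$ such that $d_{TV}(q,q')\ge\eta$ for all $q\in\mathcal Q$
and $q'\in\mathcal R$.
\end{lemma}

\begin{proof}
Both sets are compact, so it suffices to show that they are disjoint. The
two-leaf marginals of $q\in\mathcal Q$ are invertible matrices, which excludes
(a).

Suppose that $q$ is of kind (b). Conditioning on the median vertex in each
description gives two decompositions of $q$ into four tensors of rank at most
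one. The decomposition from $\mathcal Q$ has three invertible factor matrices,
so its summands are unique by Kruskal's theorem \cite{Kru}. Looking at a leaf
below the median, we see that some $N=e^{t\Lambda}$ with $t>0$ is a $\mu$-matrix
with its rows permuted. Hence for each $g\in\GG_\mu$ there is a permutation $g'$
with $N(g's,gs')=N(s,s')$ for all $s,s'$. In particular,
\[
\prod_sN(g's,gs)=\prod_sN(s,s).
\]
Let $\pi$ be the stationary distribution. By reversibility, the matrix
$S(s,s')=N(s,s')/\pi_{s'}$ is symmetric and positive definite. So
$0<S(s,s')<\sqrt{S(s,s)S(s',s')}$ for $s\ne s'$, and the displayed equation
forces $g'=g$. Thus $N$ commutes with $\GG_\mu$. Since $\Lambda$ is
diagonalizable with real eigenvalues, it is a polynomial in $N$ and commutes
with $\GG_\mu$ too. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:conc}
There is a constant $c_1>0$ such that, for large $n$, the tree of $Q$ has
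$m\ge n/8$ disjoint triples of leaves whose marginals lie in $\mathcal Q$, with
the following property. If $J\subseteq[m]$ has $\#J\ge m/2$, and $E_j$ is an
event depending only on triple $j$, then
\begin{equation}\label{eq:dev}
\sum_{j\in J}\big(\one_{E_j}-Q(E_j)\big)\ge\frac\eta2\,\#J
\end{equation}
holds with $Q$-probability at most $e^{-c_1n}$.
\end{lemma}

\begin{proof}
All entries of the edge matrices are at least some constant $\varepsilon>0$. We
can therefore realize the process by independent random maps $\Sigma\to\Sigma$
on the edges, each of which is a constant map with probability at least
$\varepsilon$. Fix $k$ with $(1-\varepsilon)^k\le\eta/4$.

Lemma \ref{lem:cut} with $L=3$ gives at least $(n-2)/4$ pieces with three or
more leaves. Fewer than $n/10$ have more than $20$ vertices, and boundedly many
are within $k$ edges of the root. Choose one triple from each of the others.

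Let $B_j$ be the event that none of the $k$ edges directly above the piece of
triple $j$ carries a constant map. Then $E_j\cup B_j$ has probability at most
$Q(E_j)+\eta/4$. It depends only on the maps in that piece and on those $k$
edges, so each of the fewer than $2n$ maps affects at most $2^{k+1}$ of these
events. If \eqref{eq:dev} holds, then $\sum_{j\in J}\one_{E_j\cup B_j}$ exceeds
its mean by at least $\eta n/64$. The Azuma-Hoeffding inequality completes the
proof.
\end{proof}

\begin{lemma}\label{lem:test}
There is a constant $c_2>0$ such that, for large $n$ and every $\mu$-class $R$
on any tree, some $\GG_\mu$-invariant event $E$ has $R(E)\ge1-e^{-c_2n}$ and
$Q(E)\le e^{-c_2n}$.
\end{lemma}

\begin{proof}
Cut the tree of $R$ by Lemma \ref{lem:cut} into $K\le n/L+1$ pieces with fewer
than $2L$ leaves each. Choose the constant $L$ so that $4^K\le e^{c_1n/2}$ for
large $n$. Let $Y\in\Sigma^K$ list the states at the top vertices of the pieces.
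For each value $y$ we define events $E_j(y)$ on the triples of Lemma
\ref{lem:conc}.

\textbf{Case 1:} At least half of the triples meet more than one piece. Let $J$
index them. Given $Y=y$, the pieces are independent under $R$, so each of these
triples has a conditional distribution of kind (a). By Lemma \ref{lem:sep},
there is an event $E_j(y)$ on the triple whose conditional probability is at
least $Q(E_j(y))+\eta$. Each piece affects fewer than $2L$ triples. So, given
$Y=y$, inequality \eqref{eq:dev} holds for these events with $R$-probability
$1-e^{-\Omega(n)}$.

\textbf{Case 2:} At least half of the triples lie within single pieces. Let $J$
index them. Given only the state at the top of its piece, such a triple has a
distribution of kind (b). Choose $E_j(y)$, depending only on that state, so that
its conditional probability is at least $Q(E_j(y))+\eta$. Reveal the pieces from
the root downward, revealing the top vertex of each piece before the rest of it.
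The distribution of the rest depends on what has been revealed only through the
top state. So the indicators of the $E_j(Y)$, minus their conditional
probabilities and summed piece by piece, form a martingale with $K$ increments
bounded by $2L$. Again \eqref{eq:dev} holds for the events $E_j(Y)$ with
$R$-probability $1-e^{-\Omega(n)}$.

In either case, let $E'$ be the set of leaf patterns that satisfy \eqref{eq:dev}
for at least one value of $y$. Then $R(E')\ge1-e^{-\Omega(n)}$, and Lemma
\ref{lem:conc} gives $Q(E')\le4^Ke^{-c_1n}\le e^{-c_1n/2}$. Since $R$ is
invariant and $\#\GG_\mu\le24$, the event $E=\bigcap_{g\in\GG_\mu}gE'$ has the
required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gtr}]
Let $P$ be a mixture of $r$ $\mu$-classes, and let $E$ be the union of their
events from Lemma \ref{lem:test}. Then $P(E)\ge1-e^{-c_2n}$. Since $E$ is
invariant, $\overline Q(E)=Q(E)\le re^{-c_2n}$. Hence
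\[
d_{TV}(P,\overline Q)\ge1-(r+1)e^{-c_2n},
\]
which gives the first assertion with $c=c_2/3$. The second follows from Lemma
\ref{lem:upper}, because a class on the star is a class on every tree.
\end{proof}

\end{document}
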